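# A SHORT PROOF OF THE FORMULA FOR THE MINIMUM-VARIANCE PSEUDO-UNBIASED LOW-RANK ESTIMATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a short, self-contained proof of the theorem of Yamada and Elbadraoui on the *minimum-variance pseudo-unbiased low-rank estimator*. Under a rank constraint, this estimator minimizes first the Frobenius norm of the bias matrix and then the variance. We settle the two layers by applying the Pythagorean identity once to each and comparing two scalar sums. The nonconvex feasible set is never parametrized, and no theorem on low-rank approximation or trace minimization is quoted. The proof covers every nonzero real model matrix, every rank bound and every positive semidefinite noise covariance. For positive definite covariance, it also determines all solutions.

## 1. INTRODUCTION

Small singular values of the model matrix make the least squares estimate very sensitive to noise. A classical remedy is to accept some bias in exchange for a smaller variance. Marquardt [1] did so by discarding the small singular values before inversion, and Chipman [2] extended this construction to correlated noise.

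Yamada and Elbadraoui [3] explained in what sense such a rank reduction is optimal. They call a rank-constrained linear estimator *pseudo-unbiased* if its bias matrix has the least possible Frobenius norm. Their main theorem [3, Theorem 1] gives a pseudo-unbiased estimator of minimum variance in closed form. They reach it through a parametrization of all pseudo-unbiased estimators [3, Lemma 1], and the proofs are omitted. The closest later work is that of Piotrowski and Yamada [4], who derived the estimator, now called *MV-PURE*, for all unitarily invariant norms simultaneously and under linear constraints. A stochastic version and applications to spatial filtering appear in [5, 6].

Since the problem is nonconvex and has two layers, two questions arise: (i) *Is a parametrization of the feasible set needed?* (ii) *How much matrix theory does the closed form require?*

The first goal of this paper is to prove the whole of [3, Theorem 1] without a parametrization. Beyond the decompositions and generalized inverses that occur in its statement, the only tool is the Pythagorean identity. The second goal is to read off from this proof all solutions of the problem when the noise covariance is positive definite. The contribution is the proof; no priority is claimed for the formula or for the by-products in Remark 3. Remark 2 credits the ingredients and compares the argument with the earlier route.

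## 2. PRELIMINARIES

We keep the notation of [3].

### A. Linear regression model

The observation is

$$
\boldsymbol y=\mathcal L\boldsymbol\beta+\boldsymbol\varepsilon\in\mathbb R^m. \tag{1}
$$

Here $\mathcal L\in\mathbb R^{m\times n}$ is known and has rank $s\ge1$, the vector $\boldsymbol\beta\in\mathbb R^n$ is unknown, and $\boldsymbol\varepsilon$ has mean zero and covariance $Q\succeq0$. (The assumption in [3] is $Q\succ0$.) Put $R:=Q^{1/2}$. A linear estimator $\Phi\in\mathbb R^{n\times m}$ has bias $(\Phi\mathcal L-I_n)\boldsymbol\beta$ and variance

$$
\operatorname{tr}(\Phi Q\Phi^t)=\|\Phi R\|_F^2. \tag{2}
$$

We write $\mathbb R^{n\times m}(r)$ for the set of $n\times m$ matrices of rank at most $r$.

### B. Projectors and generalized inverses

A *projector* always means an orthogonal projector, $E=E^t=E^2$. It satisfies $\|E\|_F^2=\operatorname{rank}E$. Taking traces in $XX^t=XEX^t+X(I-E)X^t$ gives the *Pythagorean identity*

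$$
\|X\|_F^2=\|XE\|_F^2+\|X(I-E)\|_F^2. \tag{3}
$$

The Moore-Penrose inverse $A^\dagger$ has the same range and kernel as $A^t$. The products $AA^\dagger$ and $A^\dagger A$ are the projectors onto $\operatorname{ran}A$ and $\operatorname{ran}A^t$, respectively.

### C. Marquardt's estimator

Fix a singular value decomposition (SVD)

$$
\mathcal L=\sum_{i=1}^s\sigma_i\boldsymbol u_i\boldsymbol v_i^t,\qquad \sigma_1\ge\dots\ge\sigma_s>0, \tag{4}
$$

and put $V_{(s)}:=[\boldsymbol v_1,\dots,\boldsymbol v_s]$, so that $V_{(s)}V_{(s)}^t=\mathcal L^\dagger\mathcal L$. For $r<s$, Marquardt's estimator is

$$
\widetilde{\mathcal L}_r^\dagger=\sum_{i=1}^r\sigma_i^{-1}\boldsymbol v_i\boldsymbol u_i^t=\Big(\sum_{i=1}^r\boldsymbol v_i\boldsymbol v_i^t\Big)\mathcal L^\dagger. \tag{5}
$$

If $\sigma_r>\sigma_{r+1}$, the span of $\boldsymbol v_1,\dots,\boldsymbol v_r$ is the same for every SVD, and hence so is (5).

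## 3. PSEUDO-UNBIASED LOW-RANK ESTIMATION BY TWO PROJECTIONS

The problem to be solved is [3, Problem 2].

**Problem 1** *(Minimum-variance pseudo-unbiased low-rank estimation) Given $r\in\{1,\dots,\min(m,n)\}$,*

$$
\left.\begin{array}{ll}
\textit{minimize}&\operatorname{tr}(\Phi Q\Phi^t)\\
\textit{subject to}&\Phi\in\mathcal S_1:=\arg\min_{X\in\mathbb R^{n\times m}(r)}\|X\mathcal L-I_n\|_F.
\end{array}\right\}
$$

We abbreviate the matrices in the formula of [3] by

$$
N:=I_m-\mathcal L\mathcal L^\dagger,\quad B:=NR,\quad \Pi:=I_m-B^\dagger B,\quad G:=\mathcal L^\dagger(I_m-RB^\dagger). \tag{6}
$$

Both $N$ and $\Pi$ are projectors. As in [3], take any eigenvalue decomposition

$$
K:=V_{(s)}^t\mathcal L^\dagger R\left[I_m-(RN)(RN)^\dagger\right]R(\mathcal L^\dagger)^tV_{(s)}=\sum_{i=1}^s\gamma_i\boldsymbol\nu_i\boldsymbol\nu_i^t \tag{7}
$$

with $\gamma_1\le\dots\le\gamma_s$ and orthonormal $\boldsymbol\nu_i\in\mathbb R^s$. The vectors $\boldsymbol w_i:=V_{(s)}\boldsymbol\nu_i$ form an orthonormal basis of $\operatorname{ran}\mathcal L^t=(\ker\mathcal L)^\perp$.

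The following lemma unwinds this notation.

**Lemma 1** *(Three identities)*

$$
\text{(a) } G\mathcal L=\mathcal L^\dagger\mathcal L,\qquad
\text{(b) } \mathcal LGR=R\Pi,\qquad
\text{(c) } GQG^t=\sum_{i=1}^s\gamma_i\boldsymbol w_i\boldsymbol w_i^t.
$$

*Proof.* (a) Since $B^t\mathcal L=RN\mathcal L=0$, we have $B^\dagger\mathcal L=0$, which gives (a).

(b) Applying $B^\dagger$ to $R=B+\mathcal L\mathcal L^\dagger R$ gives $B^\dagger R=B^\dagger B$. Hence $GR=\mathcal L^\dagger R\Pi$, and $\mathcal LGR=(R-B)\Pi=R\Pi$.

(c) Since $RN=B^t$, the bracket in (7) is $\Pi=\Pi\Pi^t$. Thus $K=V_{(s)}^t(GR)(GR)^tV_{(s)}$. As $V_{(s)}V_{(s)}^tG=G$, it follows that $GQG^t=V_{(s)}KV_{(s)}^t$. □

**Theorem 1** *([3, Theorem 1], with $Q\succeq0$ allowed) Let $\mathcal L\in\mathbb R^{m\times n}$ have rank $s\ge1$, let $Q\succeq0$ and $r\in\{1,\dots,\min(m,n)\}$, and put $k:=\min(r,s)$. For any decompositions (4) and (7), put $\Gamma^*:=[\boldsymbol\nu_1,\dots,\boldsymbol\nu_k]$. Then*

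$$
\Phi_r^*:=\begin{cases}
V_{(s)}\Gamma^*(\Gamma^*)^tV_{(s)}^t\,\mathcal L^\dagger\left[I_m-Q^{1/2}\left((I_m-\mathcal L\mathcal L^\dagger)Q^{1/2}\right)^\dagger\right]&\text{if } r\le s,\\[4pt]
\mathcal L^\dagger\left[I_m-Q^{1/2}\left((I_m-\mathcal L\mathcal L^\dagger)Q^{1/2}\right)^\dagger\right]&\text{if } r\ge s
\end{cases} \tag{8}
$$

*solves Problem 1, and its variance is $\gamma_1+\dots+\gamma_k$.*

*If $Q=\sigma^2I_m$ with $\sigma>0$ and $r<s$, then $\Phi_r^*$ is Marquardt's estimator for some SVD of $\mathcal L$. It equals (5) for the given SVD if $\sigma_r>\sigma_{r+1}$, or if the $\boldsymbol\nu_i$ are taken to be the standard basis vectors $\boldsymbol e_i$, which is then always a valid choice.*

*Proof.* Put $P_*:=\sum_{i\le k}\boldsymbol w_i\boldsymbol w_i^t$. Both lines of (8) read $\Phi_r^*=P_*G$, because $P_*=\mathcal L^\dagger\mathcal L$ when $k=s$. So $\operatorname{rank}\Phi_r^*\le r$, and Lemma 1(a),(c) give

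$$
\Phi_r^*\mathcal L=P_*,\qquad \operatorname{tr}\left(\Phi_r^*Q(\Phi_r^*)^t\right)=\sum_{i\le k}\gamma_i. \tag{9}
$$

*First layer.* Let $\Phi\in\mathbb R^{n\times m}(r)$, and let $P$ be the projector onto the row space of $\Phi\mathcal L$. Then $\Phi\mathcal LP=\Phi\mathcal L$ and $\operatorname{rank}P\le k$. By (3) with $E=P$,

$$
\|I_n-\Phi\mathcal L\|_F^2=\|P-\Phi\mathcal L\|_F^2+(n-\operatorname{rank}P)\ \ge\ n-k. \tag{10}
$$

By (9), $\Phi_r^*$ attains this bound. Hence $\Phi_r^*\in\mathcal S_1$, and for every $\Phi\in\mathcal S_1$ the matrix $\Phi\mathcal L=P$ is a projector of rank $k$.

*Second layer.* Let $\Phi\in\mathcal S_1$, $P=\Phi\mathcal L$ and $p_i:=\|P\boldsymbol w_i\|^2\in[0,1]$. Since $P$ vanishes on $\ker\mathcal L$, we have $\sum_{i\le s}p_i=\|P\|_F^2=k$. By (3) with $E=\Pi$ and Lemma 1(b),(c),

$$
\|\Phi R\|_F^2\ \ge\ \|\Phi R\Pi\|_F^2=\|PGR\|_F^2=\sum_{i\le s}\gamma_ip_i. \tag{11}
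$$

Now use $p_i\le1$ for $i\le k$ and $p_i\ge0$ for $i>k$:

$$
\sum_{i\le s}\gamma_ip_i=k\gamma_k+\sum_{i\le s}(\gamma_i-\gamma_k)p_i\ \ge\ k\gamma_k+\sum_{i\le k}(\gamma_i-\gamma_k)=\sum_{i\le k}\gamma_i. \tag{12}
$$

By (2) and (9), $\Phi_r^*$ solves Problem 1.

*White noise.* Let $Q=\sigma^2I_m$ with $\sigma>0$, and let $r<s$. Then $RB^\dagger=N$, so $G=\mathcal L^\dagger$ and $K=\sigma^2\operatorname{diag}(\sigma_1^{-2},\dots,\sigma_s^{-2})$. This diagonal is non-decreasing, so $\gamma_i=\sigma^2\sigma_i^{-2}$ and $\boldsymbol\nu_i=\boldsymbol e_i$ is a valid choice. It gives $\boldsymbol w_i=\boldsymbol v_i$, and $\Phi_r^*=P_*\mathcal L^\dagger$ is (5).

For any other choice, $\boldsymbol w_i$ is a combination of those $\boldsymbol v_j$ with $\sigma_j=\sigma_i$, so $\mathcal L^t\mathcal L\boldsymbol w_i=\sigma_i^2\boldsymbol w_i$. Then $\mathcal L=\sum_i\sigma_i(\mathcal L\boldsymbol w_i/\sigma_i)\boldsymbol w_i^t$ is also an SVD, and $P_*\mathcal L^\dagger$ is its Marquardt estimator. When $\sigma_r>\sigma_{r+1}$, this estimator does not depend on the SVD. □

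**Remark 1** *(Reading of the original statement)* In [3] the minimum variance is written as $\sum_{i\le r}\gamma_i$. There are only $s$ eigenvalues, so the sum must stop at $k$. Also, when $\sigma_r=\sigma_{r+1}$, the equality $\Phi_r^*=\widetilde{\mathcal L}_r^\dagger$ asserted in [3] requires that ties be broken compatibly. For example, take $\mathcal L=Q=I_2$, $r=1$, $\boldsymbol u_i=\boldsymbol v_i=\boldsymbol e_i$ and $\boldsymbol\nu_1=\boldsymbol e_2$. The two sides are then $\boldsymbol e_2\boldsymbol e_2^t$ and $\boldsymbol e_1\boldsymbol e_1^t$, and both solve Problem 1. Theorem 1 makes these two conventions explicit. □

**Remark 2** *(Sources and comparison)*

(a) Each ingredient has a classical origin. Splitting along the row space, as in (10), is the usual opening step in proofs of Schmidt's approximation theorem (see [7] for its history). The matrix $G$ is Albert's form of the Gauss-Markov estimator for possibly singular covariance [8], and (11) is the usual orthogonality argument for that estimator. The shift by $\gamma_k$ in (12) is the standard proof of Fan's principle [9]. Minimizing bias and then variance, without a rank bound, goes back at least to Chipman [10]. The form "projector times an estimator without rank constraint" is already visible in [3].

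(b) The route of [3] describes $\mathcal S_1$ by a matrix $\Gamma$ with orthonormal columns and a free matrix $Z$, with different block sizes for $r\le s$ and $r>s$. The variance is then minimized over these parameters. As the present author recalls it, the proof in [4] follows the same plan in SVD coordinates, and quotes the Schmidt-Mirsky approximation theorem and an eigenvalue bound for traces. The text of [4] was not available for a line-by-line comparison.

(c) The present proof removes these stages. No approximation theorem is needed, because the matrix being approximated is $I_n$: the remainder $\|I_n-P\|_F^2$ depends only on $\operatorname{rank}P$. So (10) gives the minimum and all minimizers at once. No free matrix $Z$ has to be introduced and optimized, because $\Phi R\Pi$ depends on $\Phi$ only through $\Phi\mathcal L$. The two rank regimes are treated together, and $Q$ is never inverted.

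(d) Any proof must establish or quote what (11) and (12) express. Indeed, for $r=s=n$ Theorem 1 is the trace form of the Gauss-Markov theorem. For $\mathcal L=I_n$ it is Fan's principle that the minimum of $\operatorname{tr}(PQ)$ over projectors of rank $r$ is the sum of the $r$ smallest eigenvalues of $Q$. Here each takes one displayed line. □

**Remark 3** *(By-products, not used above)*

(a) *If $Q\succ0$, the solutions of Problem 1 are exactly the matrices (8), as the decomposition (7) varies. The solution is then unique if and only if $r\ge s$ or $\gamma_r<\gamma_{r+1}$.*

Indeed, a solution $\Phi$ gives equality in (11) and (12). Equality in (11) means $\Phi R=\Phi R\Pi=PGR$, so $\Phi=PG$. Equality in (12) means $P\boldsymbol w_i=\boldsymbol w_i$ when $\gamma_i<\gamma_k$, and $P\boldsymbol w_i=0$ when $\gamma_i>\gamma_k$. Since $P$ has rank $k$ and vanishes on $\ker\mathcal L$, it equals $P_*$ after a change of orthonormal basis in the $\gamma_k$-eigenspace of $K$. If $r\ge s$ or $\gamma_r<\gamma_{r+1}$, such a change leaves $P_*$ fixed. Otherwise, exchanging $\boldsymbol\nu_r$ and $\boldsymbol\nu_{r+1}$ changes $P_*=\Phi_r^*\mathcal L$.

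(b) *Every member of $\mathcal S_1$ minimizes $\|\Phi\mathcal L-I_n\|$ over $\mathbb R^{n\times m}(r)$ in every unitarily invariant norm.* Thus Theorem 1 also holds when the first layer minimizes all these norms simultaneously, as in [4].

To see this, let $\Phi\in\mathbb R^{n\times m}(r)$ and $X:=I_n-\Phi\mathcal L$. Let $E$ be the projector onto an $(n-k)$-dimensional subspace of $\ker\Phi\mathcal L$. Then $E=XE=\frac12X+\frac12X(2E-I_n)$. Since $2E-I_n$ is orthogonal, $\|E\|\le\|X\|$. All projectors of rank $n-k$ have the same norm, and $X$ is such a projector when $\Phi\in\mathcal S_1$. This averaging device is standard; see, e.g., [11]. □

## 4. CONCLUSION

The formula of Yamada and Elbadraoui follows from two uses of the Pythagorean identity. The first shows that $\Phi\mathcal L$ is a projector of rank $\min(r,s)$ for every pseudo-unbiased $\Phi$. The second bounds the variance below by a sum of the eigenvalues $\gamma_i$ with weights in $[0,1]$, and this sum is least when the weight lies on the smallest eigenvalues. The argument is valid for every positive semidefinite noise covariance, and its equality cases give all solutions when the covariance is positive definite.
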